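# Gaussian limits for the binned maximum likelihood estimator in the current status continuous mark model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the current status continuous mark model the nonparametric maximum likelihood estimator is inconsistent. The usual repair groups the marks into $K$ bins, and for fixed $K$ it has a nonstandard cube-root limit. We derive the limit distribution of the repaired estimator when $K$ grows with the sample size $n$. Suppose that the underlying densities are positive and continuously differentiable on the (rectangular) range of event time and mark, and that $n^\delta\le K\le n^{1-\delta}$. At an interior time point, and apart from interpolation between bins, the error is the sum of a normal term of order $n^{-1/3}K^{-1/6}$ and a bias of order $(K/n)^{2/3}$. We identify both constants. For $K$ proportional to $n^{2/5}$ the estimator is therefore asymptotically normal at the minimax rate $n^{2/5}$, although nothing is smoothed in time. We also prove that, for $K\to\infty$, consistency holds if and only if $K=o(n)$. In the polynomial range above, smooth interior time averages on the mark grid are estimated efficiently if $K=o(n^{1/4})$, and in general not otherwise.

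## 1 Introduction

### 1.1 Problem formulation

An event occurs at a time $X$ and carries a mark $Y>0$. The subject is examined once, at a time $T$ that is independent of $(X,Y)$ and has density $g$ and distribution function $G$. The examination shows whether the event has occurred and, if it has, reveals the mark. The data are thus $n$ independent copies of $(T,Z)$, where $Z=Y\mathbf 1\{X\le T\}$. The aim is to estimate the distribution function $F_0$ of $(X,Y)$. In the vaccine trial that motivated the model, $X$ is the time of HIV infection and $Y$ is a genetic distance between the infecting virus and the vaccine strain.

Likelihood methods for this model typically start by dividing the mark axis into bins. With a fixed number of bins, $F_0$ is recovered only on a grid. With no binning, maximum likelihood fails. This paper describes what happens in between.

### 1.2 Related literature

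Hudgens, Maathuis and Gilbert (2007) and Maathuis and Wellner (2008) proved that the maximum likelihood estimator (MLE) is inconsistent, and repaired it by binning the marks. The latter paper suggests letting the number of bins grow with $n$, warns against taking it large, and leaves the analysis open.

Binned data are current status data with competing risks. For a fixed number of risks, Groeneboom, Maathuis and Wellner (2008a,b) obtained the rate $n^{1/3}$ and a limit defined by a self-induced system of convex minorants.

Groeneboom, Jongbloed and Witte (2012a) proved asymptotic normality of kernel plug-in estimators. The same authors (2012b) proved consistency of a maximum smoothed likelihood estimator and conjectured its limit distribution.

Jongbloed, van der Meulen and Pang (2019) put priors on histograms. For a $\rho$-Hölder density and a prescribed bin size, they obtain the posterior contraction rate $(n/\log n)^{-\rho/(3\rho+6)}$, and conjecture that $(n/\log n)^{-\rho/(2\rho+4)}$ is optimal. Their experiments show that the Dirichlet prior is sensitive to the number of bins, which prompted the present study.

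Banerjee, Durot and Sen (2019) discovered that an average of isotonic estimators from independent subsamples can be asymptotically normal and beat the cube-root rate. Dai et al. (2020) bounded the bias of isotonic regression by $n^{-2/3}$, up to logarithms, for smooth strictly monotone signals.

### 1.3 Contribution

Our main result, Theorem 3.3, is the limit distribution of the binned MLE for polynomially growing $K$. We know of no earlier limit theory in this regime. For continuously differentiable densities and $K/n^{2/5}\to a$, it gives
$$n^{2/5}\{\hat F(t_0,y)-F_0(t_0,y)\}\to_d N(a^{2/3}\mu,\ a^{-1/3}\sigma^2),$$
with $\mu$ and $\sigma^2$ given in (3.2) and (3.3). The normal limit leads to confidence intervals that need no density estimate. Theorems 3.4 and 3.5 give the thresholds $K\asymp n$ for consistency and $K\asymp n^{1/4}$ for efficiency.

The mechanism is the averaging effect of Banerjee, Durot and Sen, but their argument does not apply here. The $K$ components of the MLE are coupled through the censored observations, and the coupling changes both the variance and the bias at first order. We show that, for large $K$, the nonlinear system that characterises the MLE reduces to one linear convolution equation, which can be solved.

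### 1.4 Outline

Section 2 defines and characterises the estimator. Section 3 states the results and reduces the main one to two lemmas, which are proved in Section 4. Section 5 treats the two thresholds, and Section 6 discusses limitations. Three technical lemmas are proved in the appendix.

### 1.5 Notation

The positive constants $c,C,q$ do not depend on $n$, $K$ or the bin, and may change from line to line. We write Leb for Lebesgue measure, $|H|$ for the length of an interval, and $\phi\Lambda$ for the measure with density $\phi$ with respect to $\Lambda$. An *upper interval* is a set $[s,1]$ or $(s,1]$, and $s$ is its *endpoint*.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $U\prec u$ if $|U|\le u\log^q n$ w.o.p., and $U=o_*(u)$ if $|U|\le un^{-c}$ w.o.p. Such bounds hold simultaneously for all values of the free parameters.

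## 2 Likelihood and estimator specification

### 2.1 Likelihood

Choose units so that $Y\in(0,1]$. Let $C_k=((k-1)/K,k/K]$ and $F_k(t)=P(X\le t,Y\in C_k)$. The log-likelihood of the binned data is
$$\sum_{k=1}^K\sum_{i:Z_i\in C_k}\log F_k(T_i)+\sum_{i:Z_i=0}\log\Big(1-\sum_{k=1}^KF_k(T_i)\Big).\tag{2.1}$$
Let $(\hat F_k)$ be any maximiser over nonnegative, nondecreasing, right-continuous functions with sum at most one. Let $(F_{0k})$ be the true values.

Under Assumption 3.1 below, replacing $(X,T)$ by $(G(X),G(T))$ leaves the problem unchanged. We therefore take $T$ uniform on $[0,1]$. For general $g$, the formulas are to be read with $f_0/g$, $g^{-1}\partial_t$ and $dG$ in place of the density $f_0$, $\partial_t$ and $dt$.

For an array $v=(v_k)$, put
$$\langle v\rangle_y=\frac1K\sum_{k=1}^Kc_k(y)v_k,\qquad c_k(y)=K|C_k\cap(0,y]|,\qquad \langle v\rangle=\langle v\rangle_1 .$$
Let $\hat\lambda_k=K\hat F_k$ and $\lambda_k=KF_{0k}$. The estimator and its target are
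$$\hat F(t,y)=\langle\hat\lambda(t)\rangle_y,\qquad F_0^K(t,y)=\langle\lambda(t)\rangle_y .$$
Thus $F_0^K(t,\cdot)$ is the linear interpolant of $F_0(t,\cdot)$ on the grid $K^{-1}\mathbb Z$. Write $S=1-\langle\lambda\rangle$ and $\hat S=1-\langle\hat\lambda\rangle$.

**Remark 2.1.** Suppose that $T$ stays inside the range of $X$. Take the Dirichlet histogram prior of Jongbloed et al. with all parameters equal to one and $K$ mark bins. Let the time bins be so narrow that a whole bin fits between any two inspection times, before the first and after the last. Then every posterior mode maximises (2.1), so our results describe these modes.

### 2.2 Characterisation

Put $N=n/K$ and
$$V_k=\frac1N\sum_{i:Z_i\in C_k}\delta_{T_i},\qquad V_0=\frac1n\sum_{i:Z_i=0}\delta_{T_i},\qquad G_n=V_0+\langle V\rangle .$$

Call a nondecreasing $\phi\ge0$ a *slope of $V$ with respect to $\Lambda$* if $\nu=\phi\Lambda-V$ is nonnegative on all upper intervals and vanishes on the sets $\{\phi>a\}$, $a\ge0$. For an upper interval $J$ we then have
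$$(V-a\Lambda)(J)=\int_J(\phi-a)\,d\Lambda-\nu(J)\le\int(\phi-a)_+\,d\Lambda .$$
Consequently, for $a>0$,
$$\{\phi>a\}\text{ and }\{\phi\ge a\}\text{ maximise }V-a\Lambda\text{ over upper intervals.}\tag{2.2}$$
Moreover, the *gap* $\gamma(t)=\nu(t,1]$ satisfies, for all $a\ge0$,
$$0\le\gamma(t)\le\max_J(V-a\Lambda)(J)-(V-a\Lambda)(t,1],\tag{2.3}$$
with equality on the right when $a=\phi(t)$.

An example is the right derivative $\tilde\lambda_k$ of the greatest convex minorant of $t\mapsto V_k[0,t)$. It is a slope of $V_k$ with respect to Leb, and we denote its gap by $\tilde\gamma_k$.

**Lemma 2.2.** *There is a probability measure $\hat\Lambda$ on $[0,1]$, equal to $V_0/\hat S$ on $[0,1)$, such that each $\hat\lambda_k$ is a slope of $V_k$ with respect to $\hat\Lambda$. The associated $\nu_k$ and $\gamma_k$ satisfy*
$$\hat\Lambda-G_n=\langle\nu\rangle,\qquad S(t)\langle\gamma(t)\rangle\le\langle m(t)\rangle,\tag{2.4}$$
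*where $m_k(t)=\max_J(V_k-\lambda_k(t)G_n)(J)-(V_k-\lambda_k(t)G_n)(t,1]$.*

The first assertion restates the optimality conditions of Groeneboom et al. (2008a). The consequence $\hat\Lambda(J)\ge G_n(J)$ is a finite-sample counterpart of Proposition 2.5 in their second paper.

*Proof.* Mix the maximiser with a point mass at time $s$ in bin $k$, or with a point mass beyond time 1. Differentiating (2.1) in these directions gives
$$\int_{[s,1]}\frac{dV_k}{\hat\lambda_k}+\int_{[0,s)}\frac{dV_0}{\hat S}\le1,\qquad\int\frac{dV_0}{\hat S}\le1 .$$
The left sides, integrated against the maximiser, add up to one. So the first inequality is an equality $d\hat\lambda_k$-almost everywhere, and the second is an equality if $\hat S(1)>0$. Complete $V_0/\hat S$ to a probability measure $\hat\Lambda$ by an atom at 1. Then $\hat S\hat\Lambda=V_0$.

The signed measure $R_k=\hat\Lambda-V_k/\hat\lambda_k$ is nonnegative on upper intervals. With $J_a=\{\hat\lambda_k>a\}$,
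$$\int_0^\infty R_k(J_a)\,da=\int R_k[s,1]\,d\hat\lambda_k(s)=0 .$$
By right continuity, $R_k(J_a)=0$ for all $a\ge 0$. Since $\nu_k(J)=\int_0^\infty R_k(J\cap J_a)\,da$, the function $\hat\lambda_k$ is a slope.

Next, $\hat\Lambda=\hat S\hat\Lambda+\langle\hat\lambda\rangle\hat\Lambda=V_0+\langle V\rangle+\langle\nu\rangle$, which is the identity in (2.4). It shows that
$$\hat\Lambda(J)\ge G_n(J),\qquad\hat\Lambda(t,1]=G_n(t,1]+\langle\gamma(t)\rangle .\tag{2.5}$$
Inserting this in (2.3) with $a=\lambda_k(t)$ gives $\gamma_k(t)\le m_k(t)+\lambda_k(t)\langle\gamma(t)\rangle$. Averaging over $k$ completes the proof. ∎

## 3 Limit distribution

**Assumption 3.1.** The density $f_0$ of $(X,Y)$ is supported on $[0,M]\times[0,1]$, where it is positive and $\rho$-Hölder for some $\rho\in(0,1]$. The density $g$ is positive and $\rho$-Hölder on $[0,M]$.

**Assumption 3.2.** On these sets $f_0$ and $g$ are continuously differentiable. In this case we take $\rho=1$.

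Both assumptions are preserved by the time change, after which $X$ ranges over $[0,\tau]$ with $\tau=G(M)$. Assumption 3.1 gives $|F_0^K-F_0|\le CK^{-1-\rho}$.

Let $W$ be a standard two-sided Brownian motion. Let $\mathbb Y(x)+2x$ be the right derivative of the greatest convex minorant of $W(x)+x^2$. The process $\mathbb Y$ is stationary and centred, and the vertices of the minorant form a stationary point process of finite intensity (Groeneboom 1989, 2011).

Let $s_*<0<u_*$ be the vertices adjacent to the origin, and put $L=u_*-s_*$. By stationarity, $E[1/L]$ equals the intensity, and $u_*/L$ is uniform given $L$. The tails of $L$ and $\mathbb Y(0)$ are $O(e^{-cx^3})$. Define
$$\kappa=\tfrac12EL^2=3E|s_*u_*|,\qquad\pi(x)=E\frac{(L-|x|)_+}{L^2}=E\frac{\mathbf 1\{s_*<x\le u_*\}}L,$$
and
$$A(t,z)=\int_0^tf_0(v,z)\,dv,\qquad\alpha=(2A^2/f_0)^{1/3},\qquad\beta=(4A/f_0^2)^{1/3}.$$

Fix $t_0\in(0,\tau)$ and $y\in(0,1]$. With $A$, $\beta$ and $f_0$ evaluated at $(t_0,z)$, put
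$$\mathbb Y_z(x)=\tfrac12f_0\beta\,\mathbb Y(x/\beta),\qquad\Pi_y(x)=\int_0^y\frac A\beta\,\pi\Big(\frac x\beta\Big)dz .$$
Let $h$ be the solution, provided by Lemma A.1, of
$$S(t_0)h+\Pi_1*h=\Pi_y .\tag{3.1}$$
The constants in the limit are
$$\sigma^2=\int_0^1\operatorname{Var}\Big(\mathbf 1\{z\le y\}\mathbb Y_z(0)-\int h\,\mathbb Y_z\,dx\Big)dz+S(t_0)\int h^2dx>0\tag{3.2}$$
and, under Assumption 3.2,
$$\mu(t,y)=-\kappa\int_0^1\big(\mathbf 1\{z\le y\}-F_0(t,y)\big)\,\partial_t\alpha(t,z)\,dz .\tag{3.3}$$

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $n^\delta\le K\le n^{1-\delta}$ for some $\delta>0$. Then*
$$\hat F(t_0,y)-F_0^K(t_0,y)=n^{-1/3}K^{-1/6}\mathcal Z_n+\mathcal R_n,\qquad\mathcal Z_n\to_dN(0,\sigma^2),$$
*where $\mathcal R_n=O_P\big((K/n)^{(1+\rho)/3}\log^qn\big)$. If Assumption 3.2 also holds, then*
$$\mathcal R_n=(K/n)^{2/3}\{\mu(t_0,y)+o_P(1)\}.$$
*In that case $K/n^{2/5}\to a\in(0,\infty)$ implies*
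$$n^{2/5}\{\hat F(t_0,y)-F_0(t_0,y)\}\to_dN\big(a^{2/3}\mu(t_0,y),\ a^{-1/3}\sigma^2\big).$$

**Theorem 3.4.** *Let Assumption 3.1 hold, let $K\to\infty$, and fix $t_1\in(0,\tau)$. If $K/n\to0$, then $\hat F\to F_0$ in probability, uniformly on $[0,t_1]\times[0,1]$. If $\liminf K/n>0$, then for some $c>0$,*
$$P\Big(\sup_{t\le t_1}\{F_0(t,1)-\hat F(t,1)\}>c\Big)\to1 .$$

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $n^\delta\le K\le n^{1-\delta}$. Let $\psi$ be continuously differentiable with compact support in $(0,\tau)$. With all functions evaluated at $(t,y)$,*
$$\int\psi\,(\hat F-F_0^K)\,dt=n^{-1/2}\mathcal Z_n'+(K/n)^{2/3}\Big\{\int\psi\mu\,dt+o_P(1)\Big\},$$
*where $\mathcal Z_n'\to_dN\big(0,\int\psi^2F_0(1-F_0)\,dt\big)$.*

This variance is the information bound for such functionals (cf. Jewell, van der Laan and Henneman 2003). For $y$ on the grid, the estimator is therefore efficient if $K=o(n^{1/4})$. When $\int\psi\mu\ne0$, this condition is also necessary.

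**Remark 3.6.** Add $\varepsilon v^\rho\psi'((t-t_0)/v)$ to $f_0$, where $\psi$ is a smooth bump with $\psi(0)=1$. This changes $F_0(t_0,y)$ by $\varepsilon v^{1+\rho}y$, at a $\chi^2$-distance $O(v^{3+2\rho})$ per observation. By the two-point method, no estimator beats $n^{-(1+\rho)/(3+2\rho)}$ over a Hölder ball.

For $y$ on the grid and $K\asymp n^{2\rho/(3+2\rho)}$, Theorem 3.3 attains this rate up to logarithms. Under Assumption 3.2 it attains $n^{-2/5}$ for every $y$, without logarithms. For $\rho=1$, the contraction rate of Jongbloed et al. is about $n^{-1/9}$.

**Remark 3.7.** Under Assumption 3.2, let $n^\delta\le K=o(n^{2/5})$. Split the sample into a fixed number $r\ge2$ of equal parts and compute $\hat F(t_0,y)$ on each. The results are independent and asymptotically normal, with negligible bias. Hence the Student interval with $r-1$ degrees of freedom covers $F_0^K(t_0,y)$ with asymptotically exact probability, as in Ibragimov and Müller (2010).

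**Remark 3.8.** The marks need not be informative. Given ordinary current status data, one may distribute the positive responses at random over $K\asymp n^{2/5}$ classes and maximise (2.1). Theorem 3.3 with $y=1$ shows that, for smooth positive densities, this improves the rate of the MLE from $n^{1/3}$ to $n^{2/5}$.

Theorem 3.3 rests on two lemmas, both under its hypotheses. Put
$$b=N^{-1/3},\qquad\eta=K^{-1/2}+b^\rho,\qquad h_n(x)=h(x)\mathbf 1\{|x|\le b^{-1/4}\}.$$
Define the rescaled errors
$$\xi_k(x)=b^{-1}(\tilde\lambda_k-\lambda_k)(t_0+bx),\qquad\mathcal W(H)=b^{-2}(V_0-S\,\mathrm{Leb})(t_0+bH),$$
and the statistic
$$\mathcal L_n=\langle\xi(0)\rangle_y-\int h_n\langle\xi\rangle\,dx-\int h_n\,d\mathcal W .$$

**Lemma 3.9.** $\hat F(t_0,y)-F_0^K(t_0,y)=b\mathcal L_n+o_*(b\eta)$.

**Lemma 3.10.** *There are constants $\mu_n=O(b^\rho\log^qn)$ such that $K^{1/2}(\mathcal L_n-\mu_n)\to_dN(0,\sigma^2)$. Under Assumption 3.2, $\mu_n=b\{\mu(t_0,y)+o(1)\}$.*

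Since $bK^{-1/2}=n^{-1/3}K^{-1/6}$, the two lemmas give Theorem 3.3. The part $o_*(bK^{-1/2})$ of the remainder is absorbed in $\mathcal Z_n$, and the part $o_*(b^{1+\rho})$ in $\mathcal R_n$.

## 4 Proof of lemmas

We compute probabilities with a Poisson($n$) sample size, keeping the normalisations $n$ and $N$. Then $NV_1,\dots,NV_K$ and $nV_0$ are independent Poisson processes with intensities $N\lambda_k$ and $nS$. The sample size equals $n$ with probability at least $cn^{-1/2}$, so statements that hold w.o.p. transfer to the original model. Statements about $\hat F$ and $\hat\Lambda$ are made on that event.

Throughout, $t$ ranges over a compact interval $I\subset(0,\tau)$. Each step is applied on a slightly larger interval than the next, without further mention. On $I$, the functions $\lambda_k$, $\lambda_k'$ and $S$ are bounded away from zero and infinity, and $\lambda'_k$ is $\rho$-Hölder, uniformly in $k$. Note that $b\le\eta\le n^{-c}$ and $1/K\le\eta^2$.

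### 4.1 Proof of Lemma 3.9

Let $\Lambda^*$ equal $V_0/S$ on the largest of our intervals and Leb elsewhere. Let $\lambda_k^*$ maximise $\int\log\phi\,dV_k-\int\phi\,d\Lambda^*$ over nondecreasing $\phi\ge0$. As in Lemma 2.2, it is a slope of $V_k$ with respect to $\Lambda^*$. Below, $(\phi,\Lambda)$ denotes any of $(\hat\lambda,\hat\Lambda)$, $(\tilde\lambda,\mathrm{Leb})$ and $(\lambda^*,\Lambda^*)$.

The proof has five steps:

1. localising the slopes;
2. comparing them with Brownian slopes;
3. bounding $\hat\Lambda-\mathrm{Leb}$;
4. linearising the dependence of the slopes on $\hat\Lambda$;
5. solving the resulting equation.

**Step 1.** By Bernstein's inequality, for all intervals $H\subset[0,1]$,
$$V_k(H)-\int_H\lambda_k\prec\sqrt{\frac{|H|}N}+\frac1N,\qquad|G_n(H)-|H||+|\Lambda^*(H)-|H||\prec\sqrt{\frac{|H|}n}+\frac1n .\tag{4.1}$$
Let $J$ be an upper interval with endpoint $s$. We have $\int_s^t\{\lambda_k(v)-\lambda_k(t)\}dv\le-c(s-t)^2$ and $1/N=b^3$. Hence, w.o.p.,
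$$(V_k-\lambda_k(t)\Lambda)(J)-(V_k-\lambda_k(t)\Lambda)(t,1]\le-c(s-t)^2+b^2\log^qn\tag{4.2}$$
for $\Lambda=G_n$, Leb and $\Lambda^*$. The first case gives $m_k(t)\prec b^2$, so $\langle\gamma(t)\rangle\prec b^2$ by (2.4). By (2.5), inequality (4.2) then holds for $\hat\Lambda$ too.

By (2.2) and (4.2), the level sets of $\phi_k$ at level $\lambda_k(t)$ have endpoints within $b\log^qn$ of $t$. We can therefore fix a power $R\ge\log n$ of $\log n$, and put $\ell=bR\log n$, so that the following holds w.o.p.:

> **(L)** $|\phi_k(t)-\lambda_k(t)|\le bR/2$, and at every level within $bR$ of $\lambda_k(t)$ the level sets of $\phi_k$ have endpoints within $\ell/2$ of $t$.

In particular, $\hat S\ge c$ on $I$.

**Step 2.** A unit Poisson process $\mathcal N$ can be coupled with a Brownian motion so that $\sup_{v\le m}|\mathcal N(v)-v-W(v)|$ exceeds $C\log m+x$ with probability at most $Ce^{-cx}$ (Komlós, Major and Tusnády 1975). Fix $t$ and apply this to each $V_k$ separately, on both sides of $t$. After a time change,
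$$b^{-2}\{V_k[0,t+bx]-V_k[0,t]-\lambda_k(t)bx\}$$
equals $\int_0^x\sqrt{\lambda_k(t+bv)}\,dW_k(v)$ plus its mean, up to an error $\prec b$. Freeze the coefficients at $t$. On any range $|x|\le\log^qn$, the process then differs by $\prec b^\rho$ from
$$B_k(x)=\sqrt{\lambda_k(t)}\,W_k(x)+\tfrac12\lambda_k'(t)x^2 .$$
The $B_k$ are independent. Let $Y_k$, $s_k$, $u_k$ and $w_k$ be the quantities that Lemma A.2 associates with $B_k$.

Write $\phi_k(t)=\lambda_k(t)+ba$. Let $t+bs'$ and $t+bu'$ be the endpoints of $\{\phi_k\ge\phi_k(t)\}$ and $\{\phi_k>\phi_k(t)\}$. Put
$$\Omega(\Lambda,t)=b^{-2}\sup\big\{|\Lambda(H)-|H||:H\subset[t-\ell,t+\ell]\text{ an interval}\big\}.$$
W.o.p., the minimisers of $B_k(x)-ax$ with $|a|\le R$ lie in $|x|\le CR$. So (2.2) and (L) show that $(a,s',u')$ is an $\varepsilon$-solution in the sense of Lemma A.2, with
$$\varepsilon=C\,\Omega(\Lambda,t)+b^\rho\log^qn .\tag{4.3}$$
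In particular, $|a-Y_k|\le w_k(\varepsilon)$.

The $w_k(\varepsilon)$ are independent, bounded by $2R$ and monotone in $\varepsilon$, with means at most $CR^2\varepsilon$. Bernstein's inequality at dyadic values of $\varepsilon$ gives $\langle w(\varepsilon)\rangle\prec\varepsilon+1/K$ for all $\varepsilon\ge b$. The $Y_k$ are independent and symmetric with light tails, so $\langle Y\rangle_y\prec K^{-1/2}$. Therefore
$$\langle|\phi(t)-\tilde\lambda(t)|\rangle\prec b\{\Omega(\Lambda,t)+\eta\},\qquad\langle\tilde\lambda(t)-\lambda(t)\rangle_y\prec b\eta .\tag{4.4}$$

These bounds are uniform in $t$. Indeed, for general $t$ we use the coupling at the nearest point of $n^{-3}\mathbb Z$. Restoring $s'\le0\le u'$ then moves these points by at most $n^{-2}$, which is absorbed in (4.3). The conclusions involve only the data, so a union bound over the grid applies. The same device is used in Step 4.

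**Step 3.** Put
$$e=\langle\hat\lambda-\lambda\rangle=S-\hat S,\qquad r=\langle\lambda^*-\lambda\rangle,\qquad Q=\langle|\hat\lambda-\lambda^*|\rangle,\qquad\mathsf v=V_0/(S\hat S).$$
On $I$ we have $D^*:=\hat\Lambda-\Lambda^*=e\,\mathsf v$. Also, w.o.p., $\mathsf v(H)\le C|H|$ whenever $|H|\ge b$. By (4.1), $\Omega(\Lambda^*,t)\prec K^{-1/2}$. Hence (4.4) gives
$$r\prec b\eta,\qquad Q(t)\prec b\eta+b^{-1}\int_{t-\ell}^{t+\ell}|e|\,d\mathsf v .\tag{4.5}$$

Let $\hat J=\{\hat\lambda_k>a\}$ and $J^*=\{\lambda_k^*>a\}$. Compare each set with the other in (2.2) and add the two inequalities. This gives
$$\int(\mathbf 1_{\hat J}-\mathbf 1_{J^*})\,dD^*\le0 .$$
By (L), the interval $\hat J\triangle J^*$ has length at most $\ell$ if it meets $I$.

We localise this inequality. Fix $t_1$, and let $\ell_1\ge\ell$ be $b$ times a power of $\log n$. Put $\chi_0(t)=\exp(-|t-t_1|/\ell_1)$ and $\chi=(\chi_0-n^{-5})_+$. Over a distance $\ell$ from $t$, the function $\chi$ changes by at most $2(\ell/\ell_1)\chi_0(t)$. Subtracting from $\chi$ its value at one point of $\hat J\triangle J^*$, we get
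$$\int\chi(\mathbf 1_{\hat J}-\mathbf 1_{J^*})\,dD^*\le\frac{2\ell}{\ell_1}\int_I\chi_0\,|\mathbf 1_{\hat J}-\mathbf 1_{J^*}|\,|e|\,d\mathsf v .$$
Integrating over $a$ and averaging over $k$ yields
$$\int\chi\,(e-r)\,e\,d\mathsf v\le\frac{2\ell}{\ell_1}\int_I\chi_0\,Q\,|e|\,d\mathsf v .\tag{4.6}$$

Let $\mathcal I=\int\chi_0e^2\,d\mathsf v$, taken over the $\ell$-neighbourhood of $I$. By (4.5), the Cauchy–Schwarz inequality and Fubini's theorem, w.o.p.
$$\int_I\chi_0(r^2+Q^2)\,d\mathsf v\le(\ell_1b^2\eta^2+\mathcal I)\log^{q_1}n,\qquad\int_I\chi_0r^2\,d\mathsf v\le\ell_1b^2\eta^2\log^{q_1}n,$$
where $q_1\ge1$ does not depend on $\ell_1$. Choose $\ell_1=\ell\log^{q_1}n$. Then (4.6) implies
$$\mathcal I\le Cn^{-5}+\big(\mathcal I\,\ell_1b^2\eta^2\log^{q_1}n\big)^{1/2}+o(1)\big\{\mathcal I(\ell_1b^2\eta^2+\mathcal I)\big\}^{1/2}.$$
Thus $\mathcal I\prec b^3\eta^2$, and so $\int_{t_1-\ell}^{t_1+\ell}|e|\,d\mathsf v\prec b^2\eta$.

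It follows that $\Omega(\hat\Lambda,t)\prec\eta$, and then $e\prec b\eta$ by (4.4). Write $D=\hat\Lambda-\mathrm{Leb}=e\,\mathsf v+(\Lambda^*-\mathrm{Leb})$. By (4.1), for intervals $H\subset I$ of length $bv$,
$$b^{-2}D(H)\prec\eta(\sqrt v+v)+\eta^2 .\tag{4.7}$$

**Step 4.** Fix $t$ and let $\mathcal D_t(H)=b^{-2}D(t+bH)$. Consider the intervals
$$H_1=\{\hat\lambda_k\ge\hat\lambda_k(t)\}\setminus\{\tilde\lambda_k>\tilde\lambda_k(t)\},\qquad H_2=\{\tilde\lambda_k\ge\tilde\lambda_k(t)\}\setminus\{\hat\lambda_k>\hat\lambda_k(t)\}.$$
By (2.2), $\hat\lambda_k(t)\hat\Lambda(H_1)\le V_k(H_1)\le\tilde\lambda_k(t)|H_1|$, and the reverse inequalities hold for $H_2$. So, when both intervals have positive length,
$$-\hat\lambda_k(t)\frac{D(H_2)}{|H_2|}\le\hat\lambda_k(t)-\tilde\lambda_k(t)\le-\hat\lambda_k(t)\frac{D(H_1)}{|H_1|}.\tag{4.8}$$

By Step 3, the triples belonging to $\hat\lambda_k$ and $\tilde\lambda_k$ are both $\varepsilon$-solutions for a deterministic $\varepsilon=\eta\log^qn$. Put
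$$\delta_0=\eta^{1/32},\qquad\Psi(s,u)=\frac{\mathcal D_t(s,u]}{\max(u-s,\delta_0)} .$$
By (4.7), on $[-R,0]\times[0,R]$ we have $\Psi\prec\eta\delta_0^{-1/2}$. Also, $\Psi$ changes by $\prec\eta^{17/16}$ when its arguments move by $\prec\eta^{1/4}$. All pairs $(s_k,u_k)$ lie in this square w.o.p.

Let $\mathcal E_k$ be the union of $\{u_k-s_k<\delta_0\}$ and the exceptional event in Lemma A.2(iii). These events are independent. Since $E[1/L]<\infty$, each has probability at most $\delta_0\log^qn$. Off $\mathcal E_k$, the rescaled endpoints of $H_1$ and $H_2$ are within $4\varepsilon^{1/4}$ of $s_k$ and $u_k$. Then (4.7), (4.8) and (L) give
$$b^{-1}(\hat\lambda_k-\tilde\lambda_k)(t)=-\lambda_k(t)\Psi(s_k,u_k)+o_*(\eta).$$

On $\mathcal E_k$, the left side is at most $2w_k(\varepsilon)$ in absolute value. Lemma A.2(ii) and Bernstein's inequality give
$$\langle w(\varepsilon)\mathbf 1_{\mathcal E}\rangle\prec\eta\delta_0^{1/4}+1/K,\qquad\langle|\Psi|\mathbf 1_{\mathcal E}\rangle\prec\eta\delta_0^{-1/2}(\delta_0+1/K).$$
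Both bounds are $o_*(\eta)$.

Next we average over $k$. Because $\Psi$ depends on all the data, we need a bound that is uniform over such functions. Divide the square into $\prec\eta^{-1/2}$ cells of side $\eta^{1/4}$. By Hoeffding's inequality, the frequency with which $(s_k,u_k)$ falls in a cell, weighted by $c_k(y)\lambda_k(t)$, is within $\prec K^{-1/2}\le\eta$ of its mean. We may thus replace each $\Psi(s_k,u_k)$ by its expectation, computed with $\mathcal D_t$ held fixed. The error is $\prec\eta^{17/16}+\eta^{3/2}\delta_0^{-1/2}$.

In this expectation, removing the truncation at $\delta_0$ costs $\prec(\eta\delta_0^{1/2}+\eta^2)E[1/L]$ by (4.7). Pairs outside the square contribute negligibly, because $\mathcal D_t$ has total variation at most $2b^{-2}$.

By Brownian scaling, $(s_k,u_k)$ is distributed as $\beta_k(s_*,u_*)$, where $\beta_k=(4\lambda_k/\lambda_k'^2)^{1/3}$ is evaluated at $t$. The expectation is therefore
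$$E\frac{\mathcal D_t(\beta_ks_*,\beta_ku_*]}{\beta_kL}=\int\beta_k^{-1}\pi(x/\beta_k)\,\mathcal D_t(dx).$$
Suppose that $|t-t_0|\le b^{3/4}$ and $z\in C_k$. Then $\beta_k$ and $\lambda_k(t)$ are within $n^{-c}$ of $\beta(t_0,z)$ and $A(t_0,z)$. By (4.7), making these replacements costs $o_*(\eta)$.

Write $\mathcal D=\mathcal D_{t_0}$ and $U_y(x)=b^{-1}(\hat F-F_0^K)(t_0+bx,y)$. We have shown that, uniformly in $|x|\le b^{-1/4}$ and $y$,
$$U_y(x)=\langle\xi(x)\rangle_y-(\Pi_y*\mathcal D)(x)+o_*(\eta).\tag{4.9}$$

**Step 5.** On $I$ we have $\hat SD=(V_0-S\,\mathrm{Leb})+e\,\mathrm{Leb}$. In the rescaled variable this reads
$$\hat S(t_0+bx)\,\mathcal D(dx)=\mathcal W(dx)+U_1(x)\,dx .$$
Integrate this identity against $h_n$.

By (L), Lemma A.1 and the monotonicity of $\hat S$, the function $h_n(x)\{\hat S(t_0+bx)-S(t_0)\}$ has total variation $\prec b^{3/4}$. By (4.7), $\mathcal D(H)\prec\eta b^{-1/4}$ for intervals $H$ in its support. Integration by parts shows that $\hat S$ may be replaced by $S(t_0)$ at a cost $o_*(\eta)$.

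Substituting (4.9) with $y=1$, we obtain
$$\int\{S(t_0)h_n+\Pi_1*h_n\}\,d\mathcal D=\int h_n\,d\mathcal W+\int h_n\langle\xi\rangle\,dx+o_*(\eta).$$
By (3.1) and the decay of $h$, the integrand on the left is uniformly within $O(n^{-p})$ of $\Pi_y$, for every $p$. So the left side is $(\Pi_y*\mathcal D)(0)+o_*(\eta)$. Inserting this in (4.9) at $x=0$ proves the lemma. ∎

### 4.2 Proof of Lemma 3.10

With a Poisson sample size,
$$\mathcal L_n=\langle\zeta\rangle-\int h_n\,d\mathcal W,\qquad\zeta_k=c_k(y)\xi_k(0)-\int h_n\xi_k\,dx,$$
and the $K+1$ terms are independent. Put $\mu_n=E\mathcal L_n$. Since $\tilde\lambda_k(t)\le V_k[0,1]/(1-t)$, bounds that hold w.o.p. yield the corresponding moment bounds. In particular, each moment of $\xi_k(x)$ and $\zeta_k$ is at most a power of $\log n$.

**Step 1: the mean.** Step 2 of Section 4.1 and Lemma A.2(i) give
$$|E\tilde\lambda_k(t)-\lambda_k(t)|\le b^{1+\rho}\log^qn .$$
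Hence $\mu_n=O(b^\rho\log^qn)$. Under Assumption 3.2, Lemma A.3 and the identity $\int h=F_0(t_0,y)$ give $\mu_n=b\{\mu(t_0,y)+o(1)\}$.

**Step 2: the variance.** Use the coupling at $t_0$. Let $Y_k(x)+\lambda_k'(t_0)x$ be the slope at $x$ of the convex minorant of $B_k$. Apply Lemma A.2(i) to $B_k$ recentred at $x$, which has the same law as $B_k$ after subtracting a linear function. This gives
$$E|\xi_k(x)-Y_k(x)|^2\le n^{-c}\qquad\text{for }|x|\le\log n .$$
The range $|x|>\log n$ contributes $o(1)$ to $\zeta_k$ in $L^2$, because $h$ decays faster than any power.

The process $Y_k$ is distributed as $\frac12\lambda_k'(t_0)\beta_k\mathbb Y(\cdot/\beta_k)$, and $\mathbb Y$ is continuous in $L^2$. So $\langle\operatorname{Var}\zeta\rangle$ converges to the first term of (3.2). Moreover,
$$K\operatorname{Var}\int h_n\,d\mathcal W=\int h_n^2(x)S(t_0+bx)\,dx\to S(t_0)\int h^2 .$$
Lyapunov's theorem applies to the $\zeta_k$, since $K\ge n^\delta$. The Poisson integral $K^{1/2}\int h_n\,d\mathcal W$ has jumps of size $O(bK^{-1/2})$, so it is asymptotically normal as well. This proves the limit for a Poisson sample size.

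**Step 3: fixed sample size.** By (L), $\mathcal L_n$ is unchanged w.o.p. if the convex minorants are computed only on the window $|t-t_0|\le b^{1/2}$. The total variation distance between Binomial$(n,p)$ and Poisson$(np)$ is at most $p$. Hence the laws of the data in this window under the two sampling schemes differ by at most $2b^{1/2}$, and the limit transfers. ∎

## 5 Thresholds for consistency and efficiency

### 5.1 Proof of Theorem 3.4

Here the sample size is fixed. The drift in the definition of $m_k(t)$ is nonpositive, so
$$m_k(t)\le2\sup_J|(V_k-\lambda_k\mathrm{Leb})(J)|+C\sup_J|(G_n-\mathrm{Leb})(J)| .$$
Conditioning on the bin count and using the Dvoretzky–Kiefer–Wolfowitz inequality gives $Em_k(t)\le CN^{-1/2}$.

Suppose that $K/n\to0$. By (2.4), $0\le\langle\gamma(t)\rangle_y\le\langle\gamma(t)\rangle\to0$ in probability for each $t<\tau$. For $s<t<\tau$ it follows that $\hat\Lambda(s,t]\to t-s$ and
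$$\int_{(s,t]}\hat F(\cdot,y)\,d\hat\Lambda=\langle V\rangle_y(s,t]+\langle\gamma(s)-\gamma(t)\rangle_y\to\int_s^tF_0(v,y)\,dv .$$
The ratio of these two quantities lies between $\hat F(s,y)$ and $\hat F(t,y)$. Continuity of $F_0$ now gives pointwise convergence, and monotonicity makes it uniform.

Suppose instead that $K\ge cn$. Let $n_1$ count the bins that contain exactly one observed mark, observed at a time $T_i\le t_1$. An observation falls in a given bin with probability at most $C/K$, and does so by time $t_1$ with probability at least $c/K$. Thus $En_1\ge cn$, and $\operatorname{Var}n_1=O(n)$ by the Efron–Stein inequality.

For such a bin, the inequality $\int dV_k/\hat\lambda_k\le1$ gives $\hat\lambda_k(T_i)\ge1/N$. As $V_k(t_1,1]=0$, we get $\gamma_k(t_1)\ge\hat\Lambda(t_1,1]/N\ge G_n(t_1,1]/N$. Hence, for some $c_1>0$ and with probability tending to one,
$$\hat\Lambda[0,t_1]=G_n[0,t_1]-\langle\gamma(t_1)\rangle\le G_n[0,t_1]-G_n(t_1,1]\,n_1/n\le t_1-c_1 .$$
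On the other hand, if $\hat S\le S+c_2$ on $[0,t_1]$, then
$$\hat\Lambda[0,t_1]\ge\int_{[0,t_1]}\frac{dV_0}{S+c_2}\to\int_0^{t_1}\frac S{S+c_2}\,dt .$$
For small $c_2$ this limit exceeds $t_1-c_1$. So the probability that $\hat S\le S+c_2$ on $[0,t_1]$ tends to zero. ∎

### 5.2 Proof of Theorem 3.5

Apply (2.3) to $\hat\lambda_k$ with $a=\tilde\lambda_k(t)$, and to $\tilde\lambda_k$ with $a=\hat\lambda_k(t)$. By (L), the maxima are attained within $\ell$ of $t$. Therefore
$$|\gamma_k(t)-\tilde\gamma_k(t)|\le Cb^2\,\Omega(\hat\Lambda,t)\prec b^2\eta .$$

Under Poisson sampling the $\tilde\gamma_k(t)$ are independent, and they are $\prec b^2$ by (4.2). They change by $\prec b^3$ between neighbouring points of $n^{-3}\mathbb Z$. Hoeffding's inequality therefore gives $\langle\gamma(t)\rangle_y=\langle E\tilde\gamma(t)\rangle_y+o_*(b^2)$, uniformly in $t\in I$.

Since $E\tilde\gamma_k(t)=\int_t^1(E\tilde\lambda_k-\lambda_k)$, Lemma A.3 shows that, uniformly in $t\in I$,
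$$\langle\gamma(t)\rangle_y=a_{n,y}+\kappa b^2\int_0^y\alpha(t,z)\,dz+o_P(b^2),\tag{5.1}$$
with constants $a_{n,y}$ that do not depend on $t$.

By (2.4) and the definition of $\nu_k$,
$$\hat F(\cdot,y)\,G_n-\langle V\rangle_y=\langle\nu\rangle_y-\hat F(\cdot,y)\langle\nu\rangle .$$
Integrate against $\psi$. After integration by parts, the right side becomes
$$\int\langle\gamma\rangle_y\,d\psi-\int\langle\gamma(t-)\rangle\,d\{\psi\hat F(\cdot,y)\}(t).$$
The constants in (5.1) drop out, and $\psi\hat F$ has bounded variation. By (5.1) and Theorem 3.4, this expression equals $b^2\{\int\psi\mu\,dt+o_P(1)\}$.

Functions of uniformly bounded variation form a Donsker class. So Theorem 3.4 also gives $\int\psi(\hat F-F_0^K)\,d(G_n-\mathrm{Leb})=o_P(n^{-1/2})$. The remaining term is
$$\int\psi\,d\langle V\rangle_y-\int\psi F_0^K\,dG_n .$$
This is an average of $n$ independent, bounded, centred variables whose variance tends to $\int\psi^2F_0(1-F_0)\,dt$. The central limit theorem completes the proof. ∎

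## 6 Discussion

The number of mark bins acts as a bandwidth in time. Each bin is fitted by a step function with steps of width about $(K/n)^{1/3}$, and adding up the bins averages out the locations of the steps. At $K\asymp n^{2/5}$ this width is $n^{-1/5}$, the familiar optimal bandwidth.

The distributional results require an interior time point, positive densities and polynomial growth of $K$. They do not provide a data-driven choice of $K$. The gain over the cube-root rate relies on smoothness of the density, and Banerjee, Durot and Sen (2019) show that gains from averaging can come with a loss over rougher classes. We have not assessed the approximation by simulation.

Two questions remain open. One is the extension to several inspection times per subject. The other is whether a histogram posterior, as opposed to its mode, shows the same averaging.

## Appendix A Technical proofs

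**Lemma A.1.** *Equation (3.1) has a unique solution in $L^2$. It is symmetric, has bounded variation, decays faster than any power, and satisfies $\int h=F_0(t_0,y)$.*

*Proof.* The kernels $\Pi_y$ are mixtures of centred triangular functions, so their Fourier transforms $\widehat\Pi_y$ are nonnegative. They are also bounded, symmetric, unimodal and rapidly decreasing. Hence all derivatives of $\widehat\Pi_y$ are bounded and square integrable.

The same is then true of $\widehat h=\widehat\Pi_y/(S(t_0)+\widehat\Pi_1)$. Thus $x^ph$ belongs to $L^2$, and hence to $L^1$, for every $p$. The identity $S(t_0)h=\Pi_y-\Pi_1*h$ gives bounded variation and pointwise decay. Finally, $\widehat\Pi_y(0)=F_0(t_0,y)$ and $S(t_0)+\widehat\Pi_1(0)=1$. ∎

Let $B(x)=\varsigma W(x)+\theta x^2/2$, with $\varsigma$ and $\theta$ in a compact subset of $(0,\infty)$. Let $Y$ be the slope at zero of its convex minorant, and let $s<0<u$ be the adjacent vertices. Fix $R\ge2$. Call $(a,s',u')$ an *$\varepsilon$-solution* if $|a|\le R$, $s'\le0\le u'$, and both $s'$ and $u'$ minimise $B(x)-ax$ up to an error $\varepsilon$.

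**Lemma A.2.** *There are functionals $w(\varepsilon)\in[0,2R]$ of $B$, nondecreasing in $\varepsilon$, with the following properties.*

*(i) If $|Y|\le R$, every $\varepsilon$-solution has $|a-Y|\le w(\varepsilon)$. Moreover, $Ew(\varepsilon)\le CR^2\varepsilon$.*

*(ii) For every event $\mathcal E$, $E[w(\varepsilon)\mathbf 1_{\mathcal E}]\le CR^3\varepsilon P(\mathcal E)^{1/4}$.*

*(iii) For $\varepsilon\le1$, outside an event of probability $CR^3\varepsilon^{1/4}+Ce^{-cR^3}$, every $\varepsilon$-solution has $\max(|s'-s|,|u'-u|)\le3\varepsilon^{1/4}$.*

*Proof.* Let $M^-(a)$ and $M^+(a)$ be the minima of $B(x)-ax$ over $x\le0$ and $x\ge0$, attained at $s(a)$ and $u(a)$. The two halves are independent. The function $\Gamma=M^--M^+$ is increasing and locally Lipschitz, with $\Gamma'=u(a)-s(a)$ almost everywhere and $\Gamma(Y)=0$. The parabolic drift gives $P(u(a)>C|a|+x)\le Ce^{-cx^3}$, and likewise for $-s(a)$.

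We first show that, for $|a|\le R+1$ and all real $m$,
$$P(|M^\pm(a)-m|\le\varepsilon)\le CR\varepsilon .\tag{A.1}$$
Let $x_0$ be the first $x\ge0$ with $B(x)-ax\le m+\varepsilon$. If it is finite, then $x_0\le u(a)$. On the event in (A.1), the process does not drop more than $2\varepsilon$ below its value at $x_0$ during $[x_0,x_0+1]$. Its drift on that interval is at most $C(R+x_0)$. By the strong Markov property and the formula for the minimum of a Brownian motion with linear drift, this has conditional probability at most $C(R+x_0)\varepsilon$. Since $Eu(a)\le CR$, we obtain (A.1).

By independence, (A.1) bounds the probability of $\{|\Gamma(a)|\le\varepsilon\}$ conditionally on either half of $B$.

(i) Put $w(\varepsilon)=\int_{-R}^R\mathbf 1\{|\Gamma(a)|\le\varepsilon\}\,da$. An $\varepsilon$-solution has $|\Gamma(a)|\le\varepsilon$, and the same then holds at all levels between $a$ and $Y$. The bound on the mean follows from (A.1).

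(ii) Since $\Gamma'\ge u(a)$, for $0<v\le1$ we have
$$w(\varepsilon)\le\frac{2\varepsilon}v+\int_{-R}^R\mathbf 1\{|\Gamma(a)|\le\varepsilon,\ u(a)\le v\}\,da .$$
If $u(a)\le v$, then either $M^+(a)\ge-v^{1/3}$, or the process falls below $-v^{1/3}$ by time $v$. By (A.1) and Chebyshev's inequality, $P(u(a)\le v)\le CRv^{1/3}$. So the integral has mean at most $CR^3\varepsilon v^{1/3}$. Take $v=P(\mathcal E)^{3/4}$.

(iii) Let $v=\sqrt\varepsilon$. Discard the events that $|Y|>R$, that $w(\varepsilon)>v$, or that $\Gamma$ is not $CR$-Lipschitz on $[-R-1,R+1]$. Their total probability is at most $CR^2v+Ce^{-cR^3}$.

Adding the minimising inequalities at two levels $a$ and $a''$ gives $(a''-a)(u'-u(a''))\le\varepsilon$. Hence, for each $a'\in[Y,Y+v]$, both $u'$ and $u$ lie in
$$[u(a'-3v)-v,\ u(a'+3v)+v].$$
For such $a'$ we also have $|\Gamma(a')|\le CRv$. Averaging over $a'$ gives
$$|u'-u|\le2v+\frac1v\int_{-R}^{R+1}\mathbf 1\{|\Gamma(a')|\le CRv\}\,\{u(a'+3v)-u(a'-3v)\}\,da' .$$
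Condition on the right half of $B$ and use (A.1). Since $u(\cdot)$ is monotone, the last term has mean at most $CR^2v\,Eu(R+4)\le CR^3v$. Markov's inequality gives the claim for $u'$. The argument for $s'$ is symmetric. ∎

The next lemma uses the fact that the bias of a slope is minus the derivative of its mean gap. The scale $b^2\alpha$ of the gap is known from Wang (1994).

**Lemma A.3.** *Let Assumptions 3.1 and 3.2 hold, let $n^\delta\le K\le n^{1-\delta}$, and let the sample size be Poisson. Then, uniformly in $t\in I$, $k$ and $z\in C_k$,*
$$E\tilde\lambda_k(t)-\lambda_k(t)=-\kappa b^2\{\partial_t\alpha(t,z)+o(1)\}.$$

*Proof.* Drop the index $k$, and transform the points of $V$ by $x_i=\lambda(t)(T_i-t)$. They form a Poisson process with intensity $Nj_t(x)$, where
$$j_t(x)=\lambda\big(t+x/\lambda(t)\big)/\lambda(t).$$
A convex minorant is the minimum of the chords. Therefore $\tilde\gamma(t)$ is the maximum over $s\le0<u$ of $N^{-1}\sum_ip_{s,u}(x_i)$, where
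$$p_{s,u}(x)=\frac u{u-s}\mathbf 1\{s\le x\le0\}+\frac s{u-s}\mathbf 1\{0<x<u\}.$$
Note that $|p_{s,u}|\le1$ and $\int xp_{s,u}(x)\,dx=su/2$.

Let $\Theta(t)$ be the mean of this maximum when $s$ and $u$ are restricted to $[-C\ell,C\ell]$. By (L), $E\tilde\gamma(t)=\Theta(t)+O(n^{-3})$. Differentiating the Poisson series term by term gives
$$\Theta'(t)=\int_{-C\ell}^{C\ell}\partial_tj_t(x)\,E[\mathsf D_x]\,dx,$$
where $\mathsf D_x$ is $N$ times the change in the maximum when a point is added at $x$.

Put $\theta=\lambda'/\lambda^2$. We have $\partial_tj_t(0)=0$, and $\partial_x\partial_tj_t$ is equicontinuous with value $\theta'(t)$ at $x=0$. Hence $\partial_tj_t(x)=x\{\theta'(t)+o(1)\}$, uniformly on the range of integration.

The variable $\mathsf D_x$ lies between the values $p_{s,u}(x)$ at the optimal pairs before and after the point is added. Adding a point changes $V$ by only $b^3$, so Steps 1 and 2 of Section 4.1 apply to both configurations. After rescaling by $b$, both pairs give $\varepsilon$-solutions for $W(x)+\theta x^2/2$, with $\varepsilon=b\log^qn$.

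Let $\bar\beta=(4/\theta^2)^{1/3}$. By Lemma A.2(iii), with probability at least $1-n^{-c}$ both pairs are within $bn^{-c}$ of a pair distributed as $b\bar\beta(s_*,u_*)$. Since $E[1/L]<\infty$, it follows that
$$\int_{-C\ell}^{C\ell}\big|E\mathsf D_x-Ep_{b\bar\beta s_*,\,b\bar\beta u_*}(x)\big|\,dx\le bn^{-c}.$$
Consequently
$$\Theta'(t)=\tfrac12\theta'(t)b^2\bar\beta^2E[s_*u_*]+o(b^2)=\kappa b^2\frac d{dt}\Big(\frac2\theta\Big)^{1/3}+o(b^2)=\kappa b^2\{\partial_t\alpha(t,z)+o(1)\}.$$

Finally, $E\tilde\gamma(t)=\int_t^1(E\tilde\lambda-\lambda)$. So the averages of $E\tilde\lambda-\lambda$ over $[t-1/n,t]$ and over $[t,t+1/n]$ both have the asserted expansion. The function $E\tilde\lambda$ is monotone, $\lambda$ is Lipschitz, and $1/n=o(b^2)$. The expansion therefore holds at $t$ itself. ∎
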